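# Sample Complexity of Causal Graph Recovery under Random-Walk Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise variances that change over time make a linear causal graph identifiable, and a common model of such change lets each log-variance follow a random walk. We ask how long this system must be observed before its graph can be recovered. In fixed dimension, the minimax probability of error after $T$ steps is of exact order $T^{-1/2}$, although the edge weights can be estimated with an error exponentially small in $\sqrt T$. For graphs with $m$ edges of strength at least $b$, and walks with step size $\sigma$, we find the limiting minimax error in a weak-edge regime: it is $1-\exp\{-m\log(b^{-2})/(\sigma\sqrt{\pi T})\}$. Our non-asymptotic bounds show that even bounded-degree graphs on $d$ nodes need about $d^2$ steps. The lower bounds hold when all variances are revealed. The upper bounds come from weighted least-squares procedures that observe no variances and tolerate multivariate Student's t noise with any degrees of freedom.

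## 1 Introduction

A single Gaussian distribution does not determine the directed acyclic graph (DAG) that generated it. The ambiguity can disappear when the causal coefficients stay fixed while the noise variances move. Rathod et al. (2026) combine temporal and environmental variance changes and relate the length of the observation window to the rank of the changes. In their simulations, the temporal component is a geometric random walk. This specification is also standard in macroeconometrics (Cogley and Sargent, 2005; Primiceri, 2005).

Their theory does not use the law of this walk, and one might expect it to be a favorable case, since its heterogeneity grows without bound. There is an obstacle, however. An edge of weight $b$ is visible only while $b^2$ times the parent's variance is not negligible against the child's noise variance. With probability of order $T^{-1/2}$, the logarithm of this ratio wanders downward and never returns during the window. The total information about the edge then stays bounded, and every edge runs this risk.

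We show that this obstacle determines the sample complexity.

- **Window length.** We prove upper and lower bounds on the minimax error. In fixed dimension the error is $\Theta(T^{-1/2})$ (Theorem 4.2).
- **Exact limit.** For weak edges we obtain the limiting minimax error with its constant (Theorem 4.3).
- **Edge weights.** The optimal estimation error is $\exp\{-\tfrac12\sigma\sqrt T(\xi+o_P(1))\}$, where $\xi$ is an explicit functional of Brownian maxima and the paths of the graph (Theorem 4.7).

The usual dependence on the parameters is therefore reversed. The required window is polynomial in the number of edges and in the inverse error probability, but only polylogarithmic in the inverse edge strength.

## 2 Related Works

**Identification through changing variances.** The principle appears in source separation (Pham and Cardoso, 2001) and econometrics (Rigobon, 2003). Lewis (2021) and Bertsche and Braun (2022) prove identification under stochastic volatility. Pham and Cardoso also observed super-efficiency when a source falls nearly silent. Theorem 4.7 quantifies that effect for random-walk variances.

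**Finite-sample theory.** With equal noise variances and bounded degree, the minimax sample size is logarithmic in $d$ (Gao et al., 2022). The closest minimax theory for changing variances that we know is that of Bi et al. (2026), who treat source separation across environments. Their normalized variances lie in a fixed interval, which excludes our regime. We know of no earlier minimax result for unit-root log-variances.

**Techniques.** Removing sinks recursively is a standard device (Ghoshal and Honorio, 2018), which Zou et al. (2026) combine with heteroskedasticity. Our sink statistic measures regression invariance, an idea used by Ghassami et al. (2017). The statistic is designed to work when local covariances are known only up to a large multiplicative factor. The probabilistic inputs come from persistence theory and are cited where used.

*Table 1. Guarantees under different variance models.*

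| Work | Variances | Guarantee |
|---|---|---|
| Gao et al. (2022) | Constant and equal | Minimax graph recovery |
| Lewis (2021) | Stochastic | Identification |
| Bi et al. (2026) | Bounded shifts | Minimax estimation at the parametric rate |
| Rathod et al. (2026) | Rank-$r$ shifts | Rank condition on the window; bounds for i.i.d. samples |
| This paper | Geometric random walks | Minimax graph recovery and optimal estimation exponents |

## 3 Preliminaries

### 3.1 Structural Equation Model

At each time $t=1,\dots,T$ we observe $N$ vectors in $\mathbb R^d$, pooled over all environments:
$$X_{t,n}=B^\top X_{t,n}+\epsilon_{t,n},\qquad n=1,\dots,N.$$
The graph $\mathcal G(B)$ has an edge $i\to j$ when $B_{ij}\ne0$, and it is acyclic. Put $W=I-B^\top$ and $A=W^{-1}$, and write $W_k$ for the $k$-th row of $W$. The entry $A_{il}$ is the sum of the weights of all directed paths from $l$ to $i$.

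### 3.2 Random-Walk Heterogeneity

**Assumption 3.1.** For some $\sigma\in(0,1]$,
$$\epsilon_{i,t,n}=(\beta_{i,t}\,\gamma_{i,t,n})^{1/2}Z_{i,t,n},\qquad \log\beta_{i,t}=\sigma\omega_i(t).$$
The $\omega_i$ are independent standard Brownian motions, the $Z_{i,t,n}$ are i.i.d. standard normal, and the multipliers $\gamma_{i,t,n}$ are positive. The arrays $\omega,\gamma,Z$ are independent, and their laws do not depend on $B$.

**Assumption 3.2.** There are constants $\alpha>0$ and $\kappa\ge1$ such that $\mathbb E\gamma_{i,t,n}^{\pm\alpha}\le\kappa$ and $\mathbb E[\gamma_{i,t,n}/\gamma_{j,t,n}]\le\kappa$ for all indices.

The multipliers may depend on each other arbitrarily. They cover the log-normal environmental shifts of Rathod et al., of any rank. They also cover multivariate $t_\nu$ noise for every $\nu>0$, because the common radial factor cancels in the ratio. We take the walks to be independent across nodes, since a shared walk would only rescale $X_{t,n}$.

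### 3.3 Graph Class and Risk

**Definition 3.3.** Let $2\le s\le d$, $1\le m\le ds$ and $0<b\le1\le\Gamma$. The class $\mathcal B$ consists of all acyclic $B$ such that:

- $B$ has at most $m$ nonzero entries, each of modulus at least $b$;
- every entry of $(I-|B|)^{-1}$ is at most $\Gamma$, where $|B|$ is taken entrywise;
- every node, together with its parents, children and co-parents, forms a set of size at most $s$.

The last condition is vacuous when $s=d$. The minimax risk is
$$\mathcal R=\inf_{\hat{\mathcal G}}\ \sup_{B\in\mathcal B}\ \mathbb P_B\big(\hat{\mathcal G}\neq\mathcal G(B)\big).$$
We abbreviate
$$\lambda=\log b^{-2},\qquad \theta=b\sqrt N/\sigma,\qquad \ell=\lceil 2s/N\rceil,\qquad T'=T-\ell+1,$$
$$L=C_*\Big(\log(dT\Gamma)+\sigma\sqrt{(\ell-1)\log(dT)}\Big),$$
where $C_*$ is a large constant depending only on $\alpha$ and $\kappa$. We assume $T\ge\ell$ throughout.

## 4 Minimax Window Length under Random-Walk Volatility

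For an ordered pair $e=(i,j)$ of distinct nodes, let
$$Y_e(\tau)=\sigma\big(\omega_i(\tau)-\omega_j(\tau)\big),\qquad M_e(T)=\sup_{0\le\tau\le T}Y_e(\tau).$$
Thus $M_{ij}$ records how far the baseline variance of $i$ ever rises above that of $j$, on a logarithmic scale. We need three Brownian estimates, proved in Appendix A.

**Lemma 4.1.** *Let $x\ge1$, $E_e=\{M_e(T)\le x\}$ and $p=\mathbb P(E_e)$. With absolute constants $c,C$ and a standard normal $Z$:*

1. *$p=\mathbb P\big(|Z|\le x/(\sigma\sqrt{2T})\big)$, so $c\min\{1,x/(\sigma\sqrt T)\}\le p\le x/(\sigma\sqrt{\pi T})$.*
2. *If $e\neq f$ have the same first node or the same second node, then $\mathbb P(E_e\cap E_f)\le Cp^{3/2}$.*
3. *$\mathbb E\big[\sum_{t=1}^T\exp Y_e(t)\ \big|\ E_e\big]\le Cx^2\exp(x)/\sigma^2$.*

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, the following hold.*

*(a) The risk satisfies*
$$\mathcal R\le\frac{m(\lambda+2L)}{\sigma\sqrt{\pi T'}}+\frac1{T^2}.$$

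*(b) For every $\theta_0$ there is $c=c(\theta_0,\kappa)>0$ such that, whenever $\theta\le\theta_0$,*
$$\mathcal R\ge c\min\Big\{1,\ \frac{m\log(\mathrm e+1/\theta)}{\sigma\sqrt T}\Big\}.$$

*(c) If all parameters other than $T$ are fixed, then $\mathcal R=\Theta(T^{-1/2})$.*

**Theorem 4.3.** *Consider a sequence of problems with fixed $\alpha,\kappa$, in which $s=o(m)$, $m=o(d^2)$, $m\le ds/24$ and $L+\log N=o(\lambda)$. If*
$$\frac{m\lambda}{\sigma\sqrt{\pi T}}\to a\in(0,\infty),\qquad\text{then}\qquad \mathcal R\to1-\exp(-a).$$

Sections 4.1 and 4.2 prove these statements, except for the upper bound in Theorem 4.2(c), which is in Appendix C.

### 4.1 Finite-Sample Recovery Analysis

For $t\le T'$, let $S_t$ be the sum of $XX^\top$ over the first $2s$ observations from times $t,\dots,t+\ell-1$. It is a crude estimate of $\Sigma_t=A\,\mathrm{diag}(\beta_{\cdot,t})A^\top$. Call a vector *$s$-sparse* if it has at most $s$ nonzero entries. We only need
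$$K^{-1}w^\top\Sigma_tw\le w^\top S_tw\le K\,w^\top\Sigma_tw\quad\text{for all $s$-sparse }w,\tag{1}$$
where $K$ may be very large. Let $\Omega_t$ be the maximum of $|\omega_i(t+k)-\omega_i(t)|$ over all nodes $i$ and integers $0\le k<\ell$.

**Lemma 4.4.** *There is $C_0=C_0(\alpha,\kappa)$ with the following property. For each $t\le T'$ and $\Lambda\ge d$, conditionally on $\omega$, (1) holds with $K=\Lambda^{C_0}\exp(3\sigma\Omega_t)$ with probability at least $1-\Lambda^{-3}$.*

Appendix B contains the proof.

**The estimator.** For $j\in U\subseteq[d]$, let $\mathcal W(j,U)$ be the set of $s$-sparse vectors supported in $U$ with $w_j=1$. Define
$$\hat v_t=\min_{w\in\mathcal W(j,U)}w^\top S_tw,\qquad \hat q_{j,U}(w)=\frac1{T'}\sum_{t=1}^{T'}\frac{w^\top S_tw}{\hat v_t}.$$
The criterion is small when a single regression of $X_j$ on the rest of $U$ is nearly optimal at all times.

1. *Ordering.* Start from $U=[d]$. Repeatedly remove the node $j$ with the smallest value of $\min_{\mathcal W(j,U)}\hat q_{j,U}$. Let $U_j$ be the set just before $j$ is removed.
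2. *Pruning.* For each $j$, start from $V=U_j$ and examine the nodes $k\in U_j\setminus\{j\}$ in order of removal. Delete $k$ from $V$ if some $w\in\mathcal W(j,V\setminus\{k\})$ has $\hat q_{j,U_j}(w)\le K^2$.
3. *Output.* Declare the final $V\setminus\{j\}$ to be the parents of $j$. For these nodes set $\hat B_{kj}=-\hat w_k$, where $\hat w$ minimizes $\hat q_{j,U_j}$ over $\mathcal W(j,V)$.

For $s=d$ each minimization is a linear system, so the procedure takes $T\,\mathrm{poly}(d)$ arithmetic operations. In general it takes $Td^{O(s)}$.

The next result is deterministic and holds for any variance paths. Put $J_{ij}=\frac1{T'}\sum_{t\le T'}\beta_{i,t}/\beta_{j,t}$.

**Proposition 4.5.** *Let $B\in\mathcal B$, and suppose that (1) holds for all $t\le T'$. If every edge $i\to j$ satisfies*
$$J_{ij}>dK^4\Gamma^2/b^2\qquad\text{and}\qquad J_{ji}>dK^4\Gamma^2,\tag{2}$$
*then the estimator returns $\mathcal G(B)$.*

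Nothing is required of non-adjacent pairs. This is why the risk scales with $m$ rather than $d^2$.

*Proof.* **Step 1: Reduction to a diagonal form.** Suppose that $U$ contains the parents of all its nodes. Then the rows $W_k$, $k\in U$, form a basis of the vectors supported in $U$. Write $w=\sum_ku_kW_k$, that is, $u=A^\top w$. Then $w^\top\Sigma_tw=\sum_ku_k^2\beta_{k,t}$, and the constraint $w_j=1$ reads $\sum_ku_kW_{kj}=1$. By Cauchy–Schwarz, the constrained minimum is
$$v_t=\Big(\sum_{k\in U}W_{kj}^2/\beta_{k,t}\Big)^{-1}.$$
The minimizer combines only the rows of $j$ and its children, so it is $s$-sparse. Hence (1) gives $v_t/K\le\hat v_t\le Kv_t$. On $\mathcal W(j,U)$ it follows that
$$K^{-2}q\le\hat q_{j,U}\le K^2q,\qquad q(w)=\sum_{k\in U}h_ku_k^2,\qquad h_k=\frac1{T'}\sum_t\frac{\beta_{k,t}}{v_t}.$$

**Step 2: Ordering.** If $j$ has no child in $U$, then $v_t=\beta_{j,t}$ and $h_k=J_{kj}$. So $q(W_j)=1$ and $\min\hat q_{j,U}\le K^2$.

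If $j$ has a child $c$ in $U$, then $1/v_t\ge b^2/\beta_{c,t}$ and $1/v_t\ge1/\beta_{j,t}$. Thus $h_j\ge b^2J_{jc}$, and $h_c\ge J_{cj}$ for each such child. By (2) and $|W_{cj}|\le\Gamma$, every term $W_{kj}^2/h_k$ is less than $1/(dK^4)$. Therefore
$$q(w)\ge\Big(\sum_{k\in U}W_{kj}^2/h_k\Big)^{-1}>K^4\quad\text{whenever }w_j=1,$$
and $\min\hat q_{j,U}>K^2$. So the removed node is a sink of $U$, and the hypothesis of Step 1 is preserved.

**Step 3: Pruning.** Fix $j$, and suppose that all decisions before the examination of $k$ were correct. If $k$ is not a parent of $j$, then $W_j$ is feasible and $k$ is deleted.

Now let $k$ be a parent, and suppose that a feasible $w$ has $\hat q_{j,U_j}(w)\le K^2$, so that $q(w)\le K^4$. Put $\Delta=w-W_j$, and note that $\Delta_k=B_{kj}$. Let $\Pi$ consist of $k$ and the parents examined before it.

For $l\in\Pi$ we have $u_l=\sum_iA_{il}\Delta_i$, where only $l$ and its descendants contribute. Descendants in $U_j\setminus\{j\}$ were examined before $l$. Moreover, $\Delta$ vanishes at $j$, outside $U_j$, and at examined non-parents. Hence $u_\Pi=A_{\Pi\Pi}^\top\Delta_\Pi$.

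The inverse of $A_{\Pi\Pi}$ is the Schur complement $W_{\Pi\Pi}-W_{\Pi\Pi^c}W_{\Pi^c\Pi^c}^{-1}W_{\Pi^c\Pi}$. Its diagonal entries equal $1$. Up to sign, its other entries are sums of weights of directed paths whose interior avoids $\Pi$. All its entries therefore have modulus at most $\Gamma$. By Cauchy–Schwarz and (2),
$$b^2\le\Delta_k^2\le\Big(\sum_{l\in\Pi}\frac{\Gamma^2}{J_{lj}}\Big)\Big(\sum_{l\in\Pi}J_{lj}u_l^2\Big)<\frac{b^2}{K^4}\cdot K^4.$$
This is a contradiction, so $k$ is kept. ∎

From now on we run the estimator with $K=(dT)^{C_0}\exp\{3\sigma\sqrt{8(\ell-1)\log(dT)}\}$. Call an edge $i\to j$ *bad* if $M_{ij}(T')\le\lambda+L$ or $M_{ji}(T')\le L$.

**Proposition 4.6.** *Outside an event of probability at most $T^{-2}$, (1) holds for all $t\le T'$, and the estimator is correct whenever $\mathcal G(B)$ has no bad edge.*

*Proof.* Let $\Lambda=dT$ and
$$o_t=\max_i\sup_{t-1\le\tau\le t}|\omega_i(\tau)-\omega_i(t)|.$$
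Consider three events: the conclusion of Lemma 4.4 holds for all $t\le T'$; $\max_{t\le T'}\Omega_t\le\sqrt{8(\ell-1)\log\Lambda}$; and $\max_{t\le T}o_t\le\sqrt{8\log\Lambda}$. By union bounds and Gaussian tails, each fails with probability at most $\Lambda^{-2}$, and $3\Lambda^{-2}\le T^{-2}$.

On their intersection, (1) holds and
$$\log J_{ij}\ge M_{ij}(T')-2\sqrt{8\log\Lambda}-\log T.$$
For large $C_*$ we have $L\ge\log(dTK^4\Gamma^2)+2\sqrt{8\log\Lambda}$. Every edge that is not bad then satisfies (2). ∎

**Upper bounds in Theorems 4.2(a) and 4.3.** By Lemma 4.1, an edge is bad with probability at most $p_+=(\lambda+2L)/(\sigma\sqrt{\pi T'})$. A union bound gives Theorem 4.2(a).

In Theorem 4.3 we have $\ell\le2s=o(T)$, so $mp_+\to a$. The event that an edge is bad is independent of the family of such events for edges disjoint from it. This excludes at most $2s$ other edges. Fix $a'>a$ and put $y=a'/m$. Since $sy\to0$, eventually $p_+\le y(1-y)^{2s}$.

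Under this condition, the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1) shows that no edge is bad with probability at least $(1-y)^m$. This bound is uniform over $\mathcal B$ and tends to $\exp(-a')$. Letting $a'\downarrow a$ gives $\limsup\mathcal R\le1-\exp(-a)$. ∎

### 4.2 Information-Theoretic Lower Bound

**Step 1: A template graph.** Let $m'$ be a positive integer with $m'\le\max\{1,ds/12\}$. We construct a graph $\mathcal H$ with $m'$ edges, all directed from a set of roots to a disjoint set of leaves. Its components have at most $s$ nodes, and each edge meets at most $8m'/d$ others.

For $m'=1$, take one edge. Otherwise let $k=\lceil4m'/d\rceil\le\lfloor s/2\rfloor$, and take $\lfloor d/(2k)\rfloor$ disjoint complete bipartite graphs with $k$ nodes on each side. They have at least $dk/4\ge m'$ edges, and each edge meets $2(k-1)<8m'/d$ others. Discard the surplus edges.

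**Step 2: The prior.** Give each edge of $\mathcal H$ weight $b$ or $0$ according to independent fair coins. Reveal $\omega$ and $\gamma$, and condition on the root coordinates. All of these are independent of the coins. The leaf coordinates are then independent Gaussians with known variances. Flipping the coin of $e=(i,j)$ shifts their mean by a vector of squared Mahalanobis length
$$I_e=b^2\sum_{t,n}\frac{\epsilon_{i,t,n}^2}{\beta_{j,t}\gamma_{j,t,n}},\qquad\text{and}\qquad\mathbb E[I_e\mid\omega]\le\kappa b^2N\sum_{t=1}^T\exp Y_e(t).\tag{3}$$

**Step 3: Proof of Theorem 4.2(b).** Take $m'=\max\{1,\lfloor m/12\rfloor\}\ge m/24$, so that the prior is supported on $\mathcal B$. Take $x=\log(\mathrm e+1/\theta)$. By (3) and Lemma 4.1,
$$\mathbb E[I_e\mid E_e]\le C\kappa\,\theta^2x^2\exp(x)\le C_1/2$$
for a constant $C_1=C_1(\theta_0,\kappa)$.

Let $D_1$ count the edges for which $E_e$ holds and $I_e\le C_1$. With $y=m'p$, Markov's inequality gives $\mathbb ED_1\ge y/2$. The events $E_e$ of disjoint edges are independent. Lemma 4.1 and $m'\le d^2$ therefore give
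$$\mathbb ED_1^2\le y+y^2+Cm'\,\frac{8m'}d\,p^{3/2}\le y+y^2+8Cy^{3/2}.$$
Thus $\mathbb P(D_1>0)\ge(\mathbb ED_1)^2/\mathbb ED_1^2\ge c\min\{1,y\}$.

When $D_1>0$, pick the first counted edge and reveal all other coins. What remains is a test between two equally likely Gaussians at Mahalanobis distance at most $\sqrt{C_1}$. Every test errs with probability at least $\mathbb P(Z>\sqrt{C_1}/2)$. The lower bound on $p$ in Lemma 4.1 completes the proof. ∎

**Step 4: Several invisible edges.** Now take $x=\lambda-\log(NT^2)$, and let $D$ count the edges for which $E_e$ holds. By (3), each of them has $\mathbb E[I_e\mid\omega]\le\kappa/T$.

Fix an integer $r$. Let $F$ consist of the first $\min(D,r)$ of these edges, and reveal the coins outside $F$. There remain $2^{|F|}$ equally likely conditional laws. Each is within total variation $\sum_{e\in F}\sqrt{I_e}$ of the law in which all edges of $F$ are absent. Under the prior, every estimator therefore satisfies
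$$\mathbb P\big(\hat{\mathcal G}=\mathcal G(B)\big)\le\mathbb E\,2^{-\min(D,r)}+r\sqrt{\kappa/T}.\tag{4}$$

**Step 5: Lower bound in Theorem 4.3.** Take $m'=\lfloor2m-m^{2/3}\rfloor$. By Chebyshev's inequality, the prior mass of $\mathcal B$ tends to one. Since $x\sim\lambda$, we have $p\sim a/m$ and $\mathbb ED\to2a$.

We apply the Chen–Stein bound for locally dependent events (Arratia et al., 1989, Theorem 1). Up to an absolute factor, it bounds the total variation distance from $D$ to the Poisson law with the same mean by
$$\sum_{e\cap f\ne\emptyset}p^2+\sum_{e\cap f\neq\emptyset,\ e\ne f}\mathbb P(E_e\cap E_f)=O\Big(\frac1m+\frac1d+\frac{\sqrt m}d\Big)\to0.$$
Hence $D$ converges in law to $\mathrm{Poisson}(2a)$, and $\mathbb E\,2^{-\mathrm{Poisson}(2a)}=\exp(-a)$. Passing to the limit in (4) and then letting $r\to\infty$ gives $\liminf\mathcal R\ge1-\exp(-a)$. ∎

### 4.3 Optimal Estimation of Edge Weights

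The excursions that occasionally hide an edge usually reveal it with great precision. Fix an edge $i\to j$, and let $P$ be the parent set of $j$. For $P'\subseteq P$, define
$$\rho(P')=\max\Big\{\sum_{k\in Q}\frac{M_{kj}(T)}{\sigma\sqrt T}:\ Q\subseteq[d]\setminus\{j\},\ |Q|=|P'|,\ \det A_{P'Q}\ne0\Big\},$$
with $\rho(\emptyset)=0$, and put $\xi_{ij}=\rho(P)-\rho(P\setminus\{i\})$. For generic weights, the determinant condition says that $Q$ can be joined to $P'$ by vertex-disjoint directed paths (the Lindström–Gessel–Viennot lemma).

By Brownian scaling, the law of $\xi_{ij}$ does not depend on $T$. It is almost surely positive, because every admissible $Q$ for $P\setminus\{i\}$ extends to one for $P$. When $d=2$ it has the law of $\sqrt2|Z|$.

**Theorem 4.7.** *Fix $B\in\mathcal B$ and all parameters other than $T$.*

*(a) The estimator of Section 4.1 satisfies*
$$|\hat B_{ij}-B_{ij}|\le\exp\{-\tfrac12\sigma\sqrt T(\xi_{ij}+o_P(1))\}.$$

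*(b) Draw $(B_{kj})_{k\in P}$ uniformly from any fixed box with nonempty interior, and keep the other weights fixed. This leaves $\xi_{ij}$ unchanged, and every estimator satisfies*
$$|\tilde B_{ij}-B_{ij}|\ge\exp\{-\tfrac12\sigma\sqrt T(\xi_{ij}+o_P(1))\}.$$

See Appendix D for the proof.

## 5 Examples and Consequences

Let $T^*(\delta)$ be the shortest window with $\mathcal R\le\delta$. We keep $\sigma$ fixed.

**A single series with bounded degree.** Take $N=1$ and $m=d$, with $s,b,\Gamma$ fixed. For all $\delta$ below a constant, Theorem 4.2 gives
$$c\,\frac{d^2}{\delta^2}\le T^*(\delta)\le C\,\frac{d^2\log^2(d/\delta)}{\delta^2}.$$

**Dense graphs.** Take $s=d$, $m=d^2$, $N=2d$, $b=1/d$ and $\Gamma\le d^{O(1)}$. For each small fixed $\delta$, Theorem 4.2 gives $T^*(\delta)=\Theta(d^4\log^2d)$. The estimator attains this with polynomially many operations.

**Weak edges.** Theorem 4.3 applies, for example, with $N=1$, $s=24$, $m=d$, fixed $\Gamma$ and $\lambda=\log^2d$. For every fixed $\delta\in(0,1)$ it gives
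$$T^*(\delta)\sim\frac{m^2\log^2(b^{-2})}{\pi\sigma^2\log^2(1-\delta)}.$$

**Stars.** The quadratic dependence on $m$ is a worst case over graph shapes. Mallein and Miłoś (2018, Theorem 1.1) prove that there is a constant $\chi\in(1/2,\infty)$ such that, almost surely,
$$\mathbb P\big(\omega_1-\omega_2\le1\text{ on }[0,t]\ \big|\ \omega_1\big)=t^{-\chi+o(1)}.$$
Their exponent gives a subquadratic window for stars.

**Corollary 5.1.** *Take $s=m=d$, $N=2d$, $\Gamma=1$, $\lambda=\log^2d$ and $T=\lceil d^{\,z}\rceil$ with $z>0$. Restrict $\mathcal B$ to graphs whose edges all leave node 1. The minimax risk tends to $0$ if $z>1/\chi$ and to $1$ if $z<1/\chi$.*

*Proof.* Let $x\asymp\log^2d$. By scaling and symmetry, both $\mathbb P(M_{1j}(T)\le x\mid\omega_1)$ and $\mathbb P(M_{j1}(T)\le x\mid\omega_1)$ equal $d^{-z\chi+o_P(1)}$. If $z\chi>1$, apply Proposition 4.6 and a union bound conditional on $\omega_1$. If $z\chi<1$, use the full star as the template in Section 4.2. Given $\omega_1$, the count $D$ is binomial, and its mean tends to infinity in probability. Now apply (4). ∎

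## 6 Conclusion

Under random-walk volatility, the minimax difficulty of graph recovery is governed by whether adjacent variances overtake each other during the window. Persistence probabilities thus set the window length, while Brownian maxima set the estimation rate. Very accurate coefficients in typical runs are compatible with an error probability that decays only as $T^{-1/2}$.

## 7 Limitations and Future Work

When $d$ grows with $b$ fixed, our bounds on the window differ by logarithmic factors. When $N\ll s$, the upper bound can lose a further factor of order $s/N$. We do not know whether either loss is necessary. The term $\log\Gamma$ can also be large in deep graphs with strong edges.

The constant in Theorem 4.2(b) deteriorates as $\theta_0$ grows. With strong edges or many samples per step, the polynomial tail may therefore appear only at very small error levels. The results are theoretical, and we report no experiments. Proposition 4.5 applies to arbitrary variance paths, so it offers a starting point for mean-reverting and fractional volatility.

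## Appendix A. Proof of the Brownian Estimates (Lemma 4.1)

**Part 1.** The process $Y_e$ is a Brownian motion with variance $2\sigma^2$ per unit time. The formula is the reflection principle.

**Part 2.** The processes $Y_e$ and $Y_f$ have correlation $1/2$. So $E_e\cap E_f$ is the event that a standard planar Brownian motion stays in a wedge of opening $2\pi/3$ until time $T$. It starts on the bisector, at a distance proportional to $x/\sigma$ from the apex.

From a fixed starting point, the survival probability in a wedge of opening $\phi$ is $O(t^{-\pi/(2\phi)})$ (Bañuelos and Smits, 1997). By scaling,
$$\mathbb P(E_e\cap E_f)\le\min\big\{1,\ C(x^2/(\sigma^2T))^{3/4}\big\}\le C'p^{3/2}.$$

**Part 3.** If $\sigma^2T\le x^2$, then on $E_e$ the sum is at most $T\mathrm e^x\le x^2\mathrm e^x/\sigma^2$. Otherwise $p\ge cx/(\sigma\sqrt T)$, and we argue as follows.

Let $f_t(y)$ be the sub-probability density of $x-Y_e(t)$ on $\{M_e(t)\le x\}$. By reflection, for $y>0$,
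$$f_t(y)=\frac{\mathrm e^{-(y-x)^2/(4\sigma^2t)}}{\sqrt{4\pi\sigma^2t}}\big(1-\mathrm e^{-xy/(\sigma^2t)}\big)\le xy\,(\sigma^2t)^{-3/2}.$$
For $t\le T/2$, the probability of surviving from $y$ until time $T$ is at most $y/(\sigma\sqrt T)$. Hence
$$\mathbb E[\mathrm e^{Y_e(t)};E_e]\le\frac{\mathrm e^x}{\sigma\sqrt T}\int_0^\infty f_t(y)\,y\mathrm e^{-y}dy\le\frac{2x\mathrm e^x}{\sigma\sqrt T}\min\{1,(\sigma^2t)^{-3/2}\}.$$
The minima sum to at most $3/\sigma^2$.

For $t>T/2$, the expectation is at most $\mathrm e^x\int f_t(y)\mathrm e^{-y}dy\le x\mathrm e^x(\sigma^2T/2)^{-3/2}$. The total over $t$ is thus at most $Cx\mathrm e^x/(\sigma^3\sqrt T)\le C'p\,\mathrm e^x/\sigma^2$. ∎

## Appendix B. Proof of the Local Covariance Bound (Lemma 4.4)

Put $g=(4\kappa\Lambda^7)^{1/\alpha}$. The $2s$ observations in $S_t$ involve at most $2\Lambda^2$ multipliers. By Markov's inequality, all of them lie in $[1/g,g]$, except with probability $\Lambda^{-5}$. Condition on $\omega$ and on such multipliers. The observations are then independent centered Gaussians, with covariances between $K_0^{-1}\Sigma_t$ and $K_0\Sigma_t$, where $K_0=g\exp(\sigma\Omega_t)$.

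Except with probability $\Lambda^{-5}$, all $2s$ underlying standard normal vectors have squared norm at most $2\Lambda^7$. In that case each observation satisfies $X^\top\Sigma_t^{-1}X\le R^2$, where $R^2=2K_0\Lambda^7$.

Fix a set $U$ of $s$ coordinates. Restrict the observations to $U$ and multiply them by $((\Sigma_t)_{UU})^{-1/2}$. This gives independent Gaussian vectors $y_1,\dots,y_{2s}\in\mathbb R^s$ with covariances at least $K_0^{-1}I$. On the event above, their norms are at most $R$, for every $U$.

Let $\eta=1/(12\Lambda^6RK_0)$. Take an $(\eta/R)$-net of the unit sphere with at most $(3R/\eta)^s$ points. If a unit vector $u$ has $\max_k|u^\top y_k|\le\eta$, then some net point $u'$ has $\max_k|u'^\top y_k|\le2\eta$. For a fixed net point, this has probability at most $(2\eta\sqrt{K_0})^{2s}$. A union bound over net points and sets $U$ gives probability at most
$$(12dRK_0\eta)^s\le\Lambda^{-5}.$$

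Outside events of total probability $3\Lambda^{-5}\le\Lambda^{-3}$, all eigenvalues of $\sum_ky_ky_k^\top$ therefore lie in $[\eta^2,2sR^2]$, for every $U$. This gives (1) with $K=\eta^{-2}=288\Lambda^{19}K_0^3$, which is at most $\Lambda^{C_0}\exp(3\sigma\Omega_t)$. ∎

## Appendix C. Proof of the Exact Order in Fixed Dimension (Theorem 4.2(c))

The lower bound is Theorem 4.2(b). For the upper bound, enlarge the class so that $s=d$. Constants may depend on every parameter except $T$. We remove the factor $\log T$ by letting the distortion in (1) grow with $t$.

**1. Time-dependent distortion.** With $o_t$ as in Proposition 4.6, let $O=1+\max_{t\le T}(o_t-\log t)_+$. Then $\Omega_t\le\ell(O+\log(t+\ell))$.

For an integer $y\ge0$, apply Lemma 4.4 at each time $t$ with $\Lambda=dt\mathrm e^y$. For a constant $C_2$, with probability at least $1-\mathrm e^{-3y}$ given $\omega$, (1) holds at every $t\le T'$ with distortion $(t\mathrm e^{y+O})^{C_2}$. Let $y^*$ be the least $y$ for which this holds. Then $\mathbb P(y^*=y\mid\omega)\le\mathrm e^{3-3y}$. In this appendix, put $K=\exp\{C_2(y^*+O)\}$.

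**2. A modified estimator.** In the definition of $\hat q$, replace the weights $1/T'$ by $t^{-2C_2-2}$. Keep the ordering stage. In place of pruning, minimize $\hat q_{j,U_j}$ over $\mathcal W(j,U_j)$ and keep the coefficients of modulus greater than $b/2$. This procedure does not use $K$.

Redefine $q$, $h_k$ and $J_{ij}$ with weights $t^{-4C_2-2}$. Then $\hat q\ge K^{-2}q$, and every sink has $\hat q(W_j)\le K^2\sum_tt^{-2}\le2K^2$.

Suppose that $J_{ij}>8dK^4\Gamma^2/b^2$ for all $i\ne j$. Step 2 of Proposition 4.5 gives $\min\hat q>8K^2$ for non-sinks, so the ordering is correct. For a sink $j$, the minimizer is $\hat w=W_j+\sum_{k\ne j}u_kW_k$, with $\sum_{k\neq j}J_{kj}u_k^2\le2K^4$. Hence $\|\hat w-W_j\|_\infty\le\Gamma\sum_{k\ne j}|u_k|<b/2$, and the graph is correct.

Failure thus forces $Y_{ij}(t)\le C(y^*+O+\log t)$ for some pair and all integers $1\le t\le T'$. Since $o_t\le O+\log t$, it forces the event $\mathcal A_{ij}(y^*+O)$, where
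$$\mathcal A_{ij}(x)=\{Y_{ij}(\tau)\le C_3(x+\log(1+\tau))\text{ for all }\tau\in[0,T']\}.$$

**3. Persistence below a moving boundary.** For each fixed $C>0$, a standard Brownian motion stays below $C(1+\tau)^{1/4}$ until time $t$ with probability $O(t^{-1/2})$ (Uchiyama, 1980). For $x\ge1$ we have $x+\log(1+\tau)\le7x(1+\tau/x^2)^{1/4}$. Scaling therefore gives
$$\mathbb P(\mathcal A_{ij}(x))\le Cx/\sqrt T.\tag{5}$$

To handle the random level $O$, note that either $O=1$, or some $t\le T$ has $o_t>\log t$ and $O\le1+o_t$. For a fixed $t$, cut the interval $[t-1,t]$ out of $Y_{ij}$ and join the remaining increments. The result is a Brownian motion independent of $o_t$.

On $\mathcal A_{ij}(y+1+o_t)$, this new motion obeys the same kind of bound on $[0,T'-1]$, with a larger constant in place of $C_3$. Applying (5) conditionally on $o_t$ gives
$$\mathbb P(\mathcal A_{ij}(y+O))\le\frac C{\sqrt T}\Big(y+1+\sum_{t\ge1}\mathbb E[\,y+1+o_t;\ o_t>\log t\,]\Big)\le\frac{C'(y+1)}{\sqrt T},$$
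because $o_t$ has Gaussian tails. Multiply by $\mathrm e^{3-3y}$ and sum over $y$ and over pairs. The failure probability is at most $C/\sqrt T$. ∎

## Appendix D. Proof of the Estimation Exponent (Theorem 4.7)

Let $A_P$ consist of the rows of $A$ indexed by $P$. It has full row rank, its $j$-th column vanishes, and it does not depend on $(B_{kj})_{k\in P}$. Put $H=A_P\,\mathrm{diag}(J_{1j},\dots,J_{dj})A_P^\top$. By Cauchy–Binet,
$$\det H_{P'P'}=\sum_{|Q|=|P'|}(\det A_{P'Q})^2\prod_{k\in Q}J_{kj}.$$
Also, $\log J_{kj}=M_{kj}(T)+O_P(\log T)$ for $k\neq j$. Cramer's rule now gives
$$\log(H^{-1})_{ii}=-\sigma\sqrt T\,\xi_{ij}+O_P(\log T).\tag{6}$$
The same holds for the matrix $\bar H$ obtained by averaging over all $T$ times in $J_{kj}$.

**Upper bound.** With probability tending to one, (1) and (2) hold. Then $\Delta=\hat w-W_j$ is supported on $P$, and
$$1+\Delta_P^\top H\Delta_P=q(\hat w)\le K^2\hat q_{j,U_j}(W_j)\le K^4.$$
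Thus $\Delta_i^2\le K^4(H^{-1})_{ii}$. Since $\log K=O(\log T)$, (6) proves (a).

**Lower bound.** Reveal $\omega$, $\gamma$, all noises except $\epsilon_j$, and all weights except $\vartheta=(B_{kj})_{k\in P}$. What remains is a Gaussian linear regression of $X_j$ on $X_P$. Its information matrix is $\mathcal I=\sum_{t,n}X_{P,t,n}X_{P,t,n}^\top/(\beta_{j,t}\gamma_{j,t,n})$, and $\mathbb E[\mathcal I\mid\omega]\preceq\kappa NT\bar H$.

Let $\zeta$ be the $i$-th column of $\bar H^{-1}$ divided by $T\sqrt{(\bar H^{-1})_{ii}}$. Then
$$\zeta_i=T^{-1}\sqrt{(\bar H^{-1})_{ii}},\qquad\zeta^\top\bar H\zeta=T^{-2},\qquad\mathbb E[\zeta^\top\mathcal I\zeta]\le\kappa N/T.$$
The least eigenvalue of $\bar H$ tends to infinity in probability, so $\|\zeta\|\to0$ in probability.

Fix an integer $l\ge0$. Given the revealed variables, the joint laws of $(\vartheta+l\zeta,\text{data})$ and $(\vartheta,\text{data})$ are within total variation $Cl\|\zeta\|+l\sqrt{\zeta^\top\mathcal I\zeta}=o_P(1)$. Consequently the events
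$$\{|\tilde B_{ij}-\vartheta_i-l\zeta_i|<\zeta_i/2\},\qquad l=0,\dots,r-1,$$
have equal probabilities up to $o(1)$. They are disjoint, so the first has probability at most $1/r+o(1)$, for every $r$. Hence $|\tilde B_{ij}-B_{ij}|\ge\zeta_i/2$ with probability tending to one, and (6) proves (b). ∎
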